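\documentclass[onecolumn,prl,tightenlines,longbibliography]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\MA}{MA}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{A Monge--Amp\`ere Equation for the Exact Generalization Exponent
of the Linear Frequency Principle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The linear frequency principle (LFP) model explains the generalization of
wide neural networks through an error bound of order $n^{-1/2}$ in the number
of samples. We determine the true decay when the rate of learning falls off
exponentially with frequency, as it does for the tanh activation. In every
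dimension $d$ and for every bounded data density, the worst-case squared error
is $\exp[-(\kappa+o(1))n^{1/d}]$. The constant $\kappa$ is given by a complex
Monge--Amp\`ere equation whose source is the data distribution. The solution
of this equation also describes the error at test inputs away from the data.
The upper bound holds with probability $1-e^{-cn}$, and no learning algorithm
has a larger exponent.
\end{abstract}

\maketitle

A neural network (NN) with many more parameters than training samples can fit
the samples in many ways, yet gradient descent often selects a fit that
predicts well. One explanation is the frequency principle: training captures
low frequencies before high ones \cite{Xu,Rahaman}. Zhang, Luo, Ma and Xu
\cite{ZLMX,LMXZ} made this quantitative with the linear frequency principle
(LFP) model, in which the frequency $\xi$ is learned at a rate $\gamma(\xi)$.
Their main estimate bounds the generalization error by a weighted Fourier
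energy of the target divided by $\sqrt n$. Its order in $n$ is the same for
every activation and every data distribution.

For power-law rates, which describe ReLU networks, the optimal polynomial order
is now known for regular data distributions \cite{KS,LPW}. Exponential rates,
which describe smooth activations, are more delicate, because any loss in the
effective number of samples enters the exponent. Sampling inequalities
\cite{RZ} and matrix concentration \cite{KU,SU,LPW} give errors of the form
$\exp[-c(n/\log n)^{1/d}]$ for uniform random inputs. With specially selected
inputs the logarithm can be removed, at the price of a constant factor in the
exponent \cite{DKU}. Exact exponents are classical for $d=1$, where Blaschke
products describe all bounded analytic functions with given zeros \cite{FM}.
For $d\ge2$ there is no such factorization. There, the exact exponent is known
for optimal approximating subspaces, through the work of Zakharyuta and Nivoche
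\cite{Nivoche}. For random points, the closest result we know is due to Berman
\cite{Berman}. He recovered solutions of the Calabi--Yau equation from averaged
logarithms of interpolation determinants, with points drawn from a volume form
on a compact complex manifold.

In this letter we find the exact exponent of the LFP model with an exponential
rate, for independent inputs in any dimension. The data density may be
nonuniform, discontinuous, or zero on large regions, and some singular
distributions are allowed. This removes the logarithm from the bounds above,
identifies the optimal constant, and shows how that constant depends on the
data. The proof compares the random inputs with weighted Fekete points by a
rank count, in the tradition of Landau's density theorems \cite{Landau,LO}, and
then closes the comparison by leaving out one sample. We treat the periodic
model first and deduce the result on $\R^d$ from it.

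\medskip
\textit{LFP model.}
Let $\T^d=\R^d/\Z^d$ and $\hat u(\xi)=\int u(x)e^{-2\pi i\xi\cdot x}dx$. The
inputs $x_1,x_2,\dots$ are independent with law $\rho$, the labels are
$f^*(x_i)$, and $X_n=\{x_1,\dots,x_n\}$. Started from zero, the LFP dynamics
converges to the solution $h_n$ of
\begin{equation}\label{eq:min}
 \min_h\ E_\gamma(h):=\sum_{\xi\in\Z^d}\frac{|\hat h(\xi)|^2}{\gamma(\xi)}
 \qquad\text{subject to}\qquad h=f^*\ \text{on }X_n .
\end{equation}
The estimate of Ref.~\cite{ZLMX} states that, with probability at least
$1-\delta$,
\begin{equation}\label{eq:old}
 \int (h_n-f^*)^2d\rho\le
 \frac{C_\gamma E_\gamma(f^*)}{\sqrt n}\Big(2+4\sqrt{2\log(4/\delta)}\Big).
\end{equation}
Throughout, $\gamma$ is positive and even, and for some $0<r<\infty$
\begin{equation}\label{eq:rate}
 \lim_{|\xi|\to\infty}|\xi|^{-1}\log\gamma(\xi)=-4\pi r .
\end{equation}

Let $H$ be the Hilbert space of complex functions with
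$\|u\|^2=E_\gamma(u)<\infty$. Its elements extend holomorphically to the tube
\[
 D=\{z=x+iy\in\C^d/\Z^d:\ |y|<r\},
\]
and its reproducing kernel is
$K(z,z')=\sum_\xi\gamma(\xi)e^{2\pi i\xi\cdot(z-\bar z')}$. For a finite set
$X\subset\T^d$ and a test distribution $\nu$, put
\[
 P_X(z)=\sup_{\|u\|\le1,\ u|_X=0}|u(z)|,\qquad
 \mathcal R_n(\nu)=\sup_{E_\gamma(f^*)\le1}\int|h_n-f^*|^2d\nu .
\]
The error $f^*-h_n$ is the orthogonal projection of $f^*$ onto the functions
vanishing on $X_n$. Hence
\begin{equation}\label{eq:power}
 |h_n-f^*|^2\le E_\gamma(f^*)P_{X_n}^2,\qquad
 \mathcal R_n(\nu)=\sup_{\|u\|\le1,\ u|_{X_n}=0}\int|u|^2d\nu .
\end{equation}
Since $\gamma$ is even, real and complex targets give the same $\mathcal R_n$.
The function $P_X$ decreases when $X$ grows and increases when $\gamma$ grows.

\medskip
\textit{Theory for the generalization exponent.}
For a bounded plurisubharmonic (psh) function $u$, let
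$\MA(u)=(dd^cu)^d/d!$ be its Monge--Amp\`ere measure \cite{BT}, where
$dd^c=(i/\pi)\partial\bar\partial$. If $u$ is a convex function of $y$ alone,
then $\MA(u)$ is $(2\pi)^{-d}dx$ times the real Monge--Amp\`ere measure of $u$.
In particular, with $\omega_d$ the volume of the unit ball of $\R^d$, the
function
\[
 \varphi_0(z)=2\pi\omega_d^{-1/d}(|y|-r)
\]
has $\MA(\varphi_0)$ equal to the uniform distribution on $\T^d$.

Call a probability measure $\rho$ on $\T^d$ \emph{admissible} if
$\rho\le\MA(g)$ for some psh function $g$ that is H\"older continuous on
$\overline D$ and vanishes on $\partial D$. Every bounded density is
admissible, with $g$ a multiple of $\varphi_0$. For admissible $\rho$, the
problem
\begin{equation}\label{eq:MA}
 \MA(\varphi_\rho)=\rho\ \text{ in }D,\qquad
 \varphi_\rho=0\ \text{ on }\partial D
\end{equation}
has a unique psh solution that is continuous on $\overline D$, by (T1) and (T2)
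below. It is negative in $D$ by the maximum principle.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:rate}, let $\rho$ and $\nu$ be admissible, and put
$\kappa=-2\max_{\supp\nu}\varphi_\rho>0$.

\noindent(a) For every $\eps>0$ there are $c,n_0>0$ such that, for $n\ge n_0$,
with probability at least $1-e^{-cn}$,
\begin{equation}\label{eq:new}
 |h_n(x)-f^*(x)|^2\le
 E_\gamma(f^*)\exp\!\big[2n^{1/d}\big(\varphi_\rho(x)+\eps\big)\big]
 \qquad\text{for all }f^*\in H,\ x\in\T^d .
\end{equation}
(b) Almost surely, $n^{-1/d}\log P_{X_n}\to\varphi_\rho$ in $\nu$-measure, and
\begin{equation}\label{eq:exact}
 \mathcal R_n(\nu)=\exp\!\big[-(\kappa+o(1))\,n^{1/d}\big].
\end{equation}
(c) For any sequence of estimators $\tilde f_n$ built from the training data,
there is a fixed target with $E_\gamma(f^*)<\infty$ such that, almost surely,
$\liminf_n n^{-1/d}\log\int|\tilde f_n-f^*|^2d\nu\ge-\kappa$.
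\end{theorem}

The choice $\nu=\rho$ gives the generalization error in \eqref{eq:old}. The
theorem has the following consequences.

(i) \textit{Uniform data.} Here $\varphi_\rho=\varphi_0$ and
$\kappa=4\pi r\omega_d^{-1/d}$. On the logarithmic scale, $\mathcal R_n$ equals
the $n$th largest value of $\gamma$.

(ii) \textit{Nonuniform data.} If $\nu$ is uniform and $\rho$ is not, then
$\kappa$ is strictly smaller than in (i). We prove this after the theorem.

(iii) \textit{Thin data.} Let $\rho=\mu_1\otimes\dots\otimes\mu_d$, where
$\mu_l(I)\le C|I|^s$ for all arcs $I$ and some $s>0$. The Green potential
$g_l\le0$ of $\mu_l$ in $\{|y_l|<r\}$ is H\"older continuous. So $\rho$ is
admissible, with $g=\max\{\sum_lg_l(z_l),C'\varphi_0\}$ for large $C'$. Such
data can lie on a Cantor set of arbitrarily small positive dimension, yet the
exponent in \eqref{eq:exact} still involves the ambient dimension $d$.

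(iv) \textit{General data.} A distribution with a nonzero absolutely continuous
part dominates a positive multiple of a bounded density. Applying (a) to the
samples from that component gives
$\max|h_n-f^*|^2\le E_\gamma(f^*)e^{-c'n^{1/d}}$ with probability $1-e^{-cn}$
for large $n$.

\medskip
\textit{Tools from pluripotential theory.}
In the coordinates $e^{2\pi iz_l}$, the tube $D$ is a bounded, smooth, strictly
pseudoconvex domain in $\C^d$. We use four known results.

(T1) \textit{Comparison and domination} \cite{BT}. Let $u,v$ be bounded psh
functions on a bounded open set, with $\limsup(v-u)\le0$ at its boundary. Then
$v\le u$ if $\MA(v)\ge\MA(u)$, and also if $v\le u$ holds $\MA(u)$-almost
everywhere. The measure $\MA(u)$ vanishes on pluripolar sets. The operator
$\MA$ is superadditive, invariant under biholomorphic maps, and continuous
under locally uniform convergence. In particular, admissible measures have no
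atoms, and finite mixtures of admissible measures are admissible.

(T2) \textit{Existence} \cite{Nguyen}. On a bounded, smooth, strictly
pseudoconvex domain, let $\rho\le\MA(g)$, where $g$ is psh, H\"older continuous
up to the boundary, and zero on it. Then $\MA(u)=\rho$ has a psh solution that
is continuous up to the boundary and zero on it.

(T3) \textit{Compactness.} A locally uniformly bounded sequence of psh
functions on $D$ has a subsequence $\psi_k$ converging in $L^1_{\rm loc}$ to a
psh function $\psi$. By Hartogs' lemma \cite{Hormander},
$\limsup_k\max_{\T^d}(\psi_k-g)\le0$ for every continuous $g\ge\psi$ on $\T^d$.
Moreover, $\psi_k\to\psi$ in $L^1(\rho)$ for admissible $\rho$.

The last assertion goes back to Cegrell \cite{Cegrell}, and we recall the
argument. Since $\limsup\psi_k\le\psi$ pointwise, it suffices to show that
$\int\psi_kd\rho\to\int\psi\,d\rho$. Take any subsequence along which these
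integrals converge. Mazur's lemma gives convex combinations of its tails that
converge $\rho$-almost everywhere. They are psh and tend to $\psi$ in
$L^1_{\rm loc}$, so their upper limit equals $\psi$ outside a pluripolar set
\cite{BT}. Dominated convergence now identifies the limit.

(T4) \textit{Fekete points} \cite{BBW}. Fix an integer $A\ge1$, and let $V_k$
be the space of trigonometric polynomials with frequencies
$|\xi|_\infty\le Ak$. Let $\Sigma\subset\C^d/\Z^d$ be compact and not
pluripolar, and let $\phi$ be continuous on $\Sigma$. A Fekete set
$F_k\subset\Sigma$ is a set of $\dim V_k$ points that maximizes
\[
 \big|\det(e^{2\pi i\xi\cdot w})_{|\xi|_\infty\le Ak,\ w\in F_k}\big|
 \prod_{w\in F_k}e^{-k\phi(w)} .
\]
Then $k^{-d}\sum_{w\in F_k}\delta_w\to\MA(\Phi)$ weakly, where $\Phi$ is the
upper semicontinuous regularization of
\begin{equation}\label{eq:env}
 \sup\{v\ \text{psh on }\C^d/\Z^d:\ v\le2\pi A|y|_1+O(1),\
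 v\le\phi\ \text{on }\Sigma\}.
\end{equation}
This is Theorem A of Ref.~\cite{BBW} for the line bundle
$\mathcal O(2A,\dots,2A)$ on $(\mathbb P^1)^d$.

\medskip
\textit{Comparison with Fekete points.}
Write $\varphi=\varphi_\rho$ and $B=\max|\varphi|$, and fix an integer $A$ with
$2\pi rA>B+1$. By \eqref{eq:rate}, for large $k$,
\begin{equation}\label{eq:tail}
 \sum_{|\xi|_\infty>Ak}\gamma(\xi)\le e^{-2(B+1)k}.
\end{equation}
For a function $u$ we write $u^\flat=e^{-k\varphi}u$.

\begin{lemma}\label{lem:fekete}
For large $k$ there are finite sets $W_k\subset\T^d$, functions $q_w\in H$ for
$w\in W_k$, and numbers $C_k=e^{o(k)}$ with the following properties. The
measures $k^{-d}\sum_{w\in W_k}\delta_w$ converge weakly to $\rho$. For all
$w,w'\in W_k$, $x\in\T^d$ and $u\in H$,
\begin{gather}
 q_w^\flat(w')=\delta_{ww'},\qquad |q_w^\flat(x)|\le1,\qquad \|q_w\|\le C_k,
 \label{eq:card}\\
 \Big|u^\flat(x)-\sum_{w\in W_k}u^\flat(w)q_w^\flat(x)\Big|\le C_k\|u\| .
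 \label{eq:repr}
\end{gather}
\end{lemma}

\begin{proof}
Apply (T4) with $\Sigma=\T^d\cup\partial D$ and $\phi=\varphi$. We first show
that $\Phi=\varphi$ in $D$. The measure $\MA(\varphi)$ vanishes on
$D\setminus\T^d$, whose boundary is $\Sigma$. So if $v$ is psh on $\C^d/\Z^d$
and $v\le\varphi$ on $\Sigma$, then (T1), applied to $\max(v,-B)$, gives
$v\le\varphi$ in $D$. This proves $\Phi\le\varphi$ in $D$. It also proves
$B(|y|-r)/r\le\varphi$ in $D$. Hence extending $\varphi$ by $B(|y|-r)/r$
outside $D$ gives a psh function that competes in \eqref{eq:env}, and
$\Phi\ge\varphi$ in $D$.

Put $W_k=F_k\cap\T^d$. Since $\T^d$ is open and closed in $\Sigma$, (T4) gives
the weak convergence. For $w\in F_k$, let $q_w\in V_k$ satisfy
$q_w^\flat(w')=\delta_{ww'}$ on $F_k$. Cramer's rule and the maximality of
$F_k$ give $|q_w^\flat|\le1$ on $\Sigma$. In particular $|q_w|\le1$ on
$\partial D$.

For $p\in V_k$, integration over the torus $y=-r\xi/|\xi|$ (any torus in
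$\partial D$ if $\xi=0$) gives
$|\hat p(\xi)|\le e^{-2\pi r|\xi|}\max_{\partial D}|p|$. The Cauchy--Schwarz
inequality gives
$\max_{\partial D}|p|^2\le\|p\|^2\sum_{|\xi|_\infty\le Ak}\gamma(\xi)e^{4\pi r|\xi|}$.
By \eqref{eq:rate}, the norms $\|p\|$ and $\max_{\partial D}|p|$ therefore
agree on $V_k$ up to a factor $e^{o(k)}$. This proves \eqref{eq:card}.

Finally, let $p$ be the Fourier truncation of $u$ to $V_k$. By \eqref{eq:tail},
$|u^\flat-p^\flat|\le\|u\|$ on $\T^d$. In the identity
$p^\flat(x)=\sum_{w\in F_k}p^\flat(w)q_w^\flat(x)$, each term with
$w\in\partial D$ is at most $e^{o(k)}\|u\|$ in modulus. There are $O(k^d)$
terms in all, and \eqref{eq:repr} follows.
\end{proof}

Now let $X$ consist of $n\le2k^d$ distinct points $x_i\in\T^d$. Define
\[
 \widetilde P_X=\max_iP_{X\setminus\{x_i\}}\ge P_X,\qquad
 \alpha_i=\frac1k\log P^\flat_{X\setminus\{x_i\}}(x_i),\qquad
 \beta_w=\frac1k\log\widetilde P_X^\flat(w)\quad(w\in W_k).
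\]
The number $\alpha_i$ compares the leave-one-out error at $x_i$ with
$e^{k\varphi(x_i)}$. We use the two nondecreasing functions
\[
 \chi_+(a)=\max(a,0),\qquad \chi_-(a)=\max(\min(a,0),-1).
\]

\begin{lemma}\label{lem:rank}
For $\chi=\chi_+$ and for $\chi=\chi_-$, uniformly in $X$,
\[
 \sum_{i=1}^n\chi(\alpha_i)\le\sum_{w\in W_k}\chi(\beta_w)+o(k^d).
\]
\end{lemma}

\begin{proof}
Put $N=2k^d+|W_k|$ and define $\eps_k$ by $e^{k\eps_k}=2N(N+C_k)$, so that
$\eps_k\to0$. We show that for every $s\ge0$,
\begin{align}
 \#\{i:\alpha_i>s+\eps_k\}&\le\#\{w:\beta_w>s\},\label{eq:c1}\\
 \#\{w:\beta_w<-s-\eps_k\}&\le\#\{i:\alpha_i<-s\}.\label{eq:c2}
\end{align}
Integrating \eqref{eq:c1} over $s>0$ and \eqref{eq:c2} over $0<s<1$ then gives
the two assertions, with error at most $N\eps_k$.

Let $u_i$ be the normalized projection of $K(\cdot,x_i)$ onto the functions
vanishing on $X\setminus\{x_i\}$. Then
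\[
 \|u_i\|=1,\qquad u_i^\flat(x_j)=e^{k\alpha_i}\delta_{ij},\qquad
 |u_i^\flat(w)|\le e^{k\beta_w}.
\]

Let $I=\{i:\alpha_i>s+\eps_k\}$. The matrix $(u_i^\flat(x_j))_{i,j\in I}$ is
diagonal, with diagonal entries larger than $e^{k(s+\eps_k)}$. By
\eqref{eq:card} and \eqref{eq:repr}, each of its entries differs by at most
$(C_k+N)e^{ks}$ from the corresponding entry of
\[
 \Big(\sum_{w:\,\beta_w>s}u_i^\flat(w)\,q_w^\flat(x_j)\Big)_{i,j\in I}.
\]
The difference has operator norm at most $\frac12e^{k(s+\eps_k)}$, so the
displayed matrix is invertible. Its rank is at most the number of terms in the
sum, which proves \eqref{eq:c1}.

Each $u_i$ lies in the span of the functions $K(\cdot,x_j)$. The orthogonal
projection of $u\in H$ onto this span is therefore
$\sum_iu(x_i)u_i/u_i(x_i)$, and it differs from $u$ pointwise by at most
$P_X\|u\|$. Let $J=\{w:\beta_w<-s-\eps_k\}$. Taking $u=q_{w'}$ gives, for
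$w,w'\in J$,
\[
 \Big|\delta_{ww'}-\sum_{i=1}^n e^{-k\alpha_i}u_i^\flat(w)\,q_{w'}^\flat(x_i)\Big|
 \le C_ke^{-k\eps_k}.
\]
Each term with $\alpha_i\ge-s$ is at most $e^{-k\eps_k}$ in modulus. So the sum
over the indices with $\alpha_i<-s$, viewed as a $J\times J$ matrix, is within
$\frac12$ of the identity in operator norm. It has rank $|J|$, which proves
\eqref{eq:c2}.
\end{proof}

\textit{Proof of the error estimates.}
We say that an event holds \emph{with overwhelming probability} if, for some
$c>0$, it fails with probability at most $e^{-cn}$ for all large $n$. Below,
$k^d$ is always comparable to $n$. The main task is to show that, for every
$0<\eps<1$, with overwhelming probability
\begin{gather}
 n^{-1/d}\log P_{X_n}\le\varphi+\eps\quad\text{on }\T^d,\label{eq:U}\\
 \nu\big\{n^{-1/d}\log P_{X_n}<\varphi-\eps\big\}\le\eps .\label{eq:L}
\end{gather}

For this we may assume that $\log\gamma$ is Lipschitz. Indeed, $\gamma(\xi)$
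lies between $\inf_{\xi'}\gamma(\xi')e^{8\pi r|\xi-\xi'|}$ and
$\sup_{\xi'}\gamma(\xi')e^{-8\pi r|\xi-\xi'|}$. Both have Lipschitz logarithms
and satisfy \eqref{eq:rate}, and $P_X$ is monotone in $\gamma$. Under this
assumption, multiplication by $e^{2\pi iz_1}$ is bounded on $H$. Multiplying by
$e^{2\pi iz_1}$ minus its value at an omitted sample restores the zero at that
sample. Hence, with $C$ independent of $X$,
\begin{equation}\label{eq:one}
 P_X(z)\le\widetilde P_X(z)\le\frac{C\,P_X(z)}{|1-e^{-2\pi y_1}|}
 \qquad(z\in D,\ y_1\ne0).
\end{equation}

Write $v_X=k^{-1}\log P_X$. This function is psh, because $P_X^2$ is a locally
uniformly convergent sum of squared moduli of holomorphic functions. It
satisfies $v_X(z)\le(2k)^{-1}\log K(z,z)$.

\begin{lemma}\label{lem:mean}
Let $n=\lfloor tk^d\rfloor$. If $1<t<2$, then
$\Exp\int\chi_+(v_{X_n}-\varphi)\,d\rho\to0$ as $k\to\infty$. If $0<t<1$, then
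$\Exp\int\chi_-(v_{X_n}-\varphi)\,d\rho\to0$.
\end{lemma}

\begin{proof}
Let $\chi$ be either function, and fix a realization of the inputs in which
they are distinct. The functions
\[
 \psi_k=\max(v_{X_n},\varphi-1),\qquad
 \tilde\psi_k=\max(k^{-1}\log\widetilde P_{X_n},\varphi-1)
\]
are psh and locally uniformly bounded. By \eqref{eq:one}, their difference
tends to zero in $L^1_{\rm loc}$. So every subsequence has a further
subsequence along which both converge to the same psh function $\psi$.

The function $\chi$ is nondecreasing, Lipschitz, and constant on
$(-\infty,-1]$. For any continuous $g\ge\psi$ on $\T^d$, Hartogs' lemma and
Lemma~\ref{lem:fekete} give, along the further subsequence,
\[
 \limsup_k k^{-d}\sum_{w\in W_k}\chi(\beta_w)\le\int\chi(g-\varphi)\,d\rho .
\]
Let $g$ decrease to the upper semicontinuous function $\psi$. The right side
tends to $\int\chi(\psi-\varphi)\,d\rho$, which equals
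$\lim_k\int\chi(v_{X_n}-\varphi)\,d\rho$ by (T3). With Lemma~\ref{lem:rank},
this shows that the uniformly bounded random variables
\[
 Y_k=k^{-d}\sum_{i=1}^n\chi(\alpha_i)-\int\chi(v_{X_n}-\varphi)\,d\rho
\]
satisfy $\limsup Y_k\le0$ almost surely, along the full sequence. By Fatou's
lemma, $\limsup\Exp Y_k\le0$.

Put $m_k=\Exp\int\chi(v_{X_n}-\varphi)\,d\rho$. Each input is independent of
the others, so
\[
 \Exp\chi(\alpha_i)=\Exp\int\chi(v_{X_{n-1}}-\varphi)\,d\rho\ge m_k .
\]
Hence $\limsup\,(t-1)m_k\le0$. Since $m_k\ge0$ for $\chi_+$ and $m_k\le0$ for
$\chi_-$, both claims follow.
\end{proof}

To pass from expectations to overwhelming probability, fix $s\in\{0,1\}$ and
set
\[
 g_m=\chi_+(v_{X_m}-\varphi+s),\qquad \Gamma_s(m)=\int g_m\,d\rho .
\]
Both are nonincreasing in $m$, and $0\le g_m\le B+2$ on $\T^d$ for large $k$.

\begin{lemma}\label{lem:conc}
Let $0<t_1<t_2<2$, $n_j=\lfloor t_jk^d\rfloor$ and $\eta>0$. With overwhelming
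probability,
\[
 \Gamma_s(n_2)\le\Exp\Gamma_s(n_1)+\eta,\qquad
 \Gamma_s(n_1)\ge\Exp\Gamma_s(n_2)-\eta .
\]
\end{lemma}

\begin{proof}
Put $q=n_2-n_1$. For $n_1<j\le n_2$, let $\zeta_j$ be the projection of
$e^{-k(\varphi(x_j)-s)}K(\cdot,x_j)$ onto the functions vanishing on $X_{n_1}$.
Let $G$ be the Gram matrix of these $q$ vectors, and put
$Z=(2k)^{-1}\log\det(I+G)$.

Deleting one point of $X_{n_1}$ adds to $G$ a positive semidefinite matrix of
rank at most one and norm at most $e^{O(k)}$. Deleting one of the later points
divides $\det(I+G)$ by a number between $1$ and $e^{O(k)}$. So replacing any
one input changes $Z$ by $O(1)$. By McDiarmid's inequality,
$|Z-\Exp Z|\le q\eta/3$ with overwhelming probability.

The determinant of $I+G$ is the product of its successive Schur complements.
The one with index $j$ equals
\[
 \min_c\Big(1+|c|^2+\Big\|\zeta_j-\sum_{n_1<i<j}c_i\zeta_i\Big\|^2\Big).
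\]
It lies between the values of $1+e^{-2k(\varphi(x_j)-s)}P_{X_m}(x_j)^2$ at
$m=j-1$ and at $m=n_1$. Therefore
\begin{equation}\label{eq:sand}
 \sum_{j=n_1+1}^{n_2}g_{j-1}(x_j)\le Z\le
 \sum_{j=n_1+1}^{n_2}g_{n_1}(x_j)+\frac qk .
\end{equation}
Taking expectations gives
$\Exp\Gamma_s(n_2)\le\Exp Z/q\le\Exp\Gamma_s(n_1)+1/k$. The Azuma--Hoeffding
inequality, applied to both sums in \eqref{eq:sand}, gives
$\Gamma_s(n_2)-\eta/3\le Z/q\le\Gamma_s(n_1)+\eta/3$ with overwhelming
probability. Combining the three estimates proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{Step 1: the upper bound.} There is $\eta>0$ such that, for all large
$k$ and all finite $X$,
\begin{equation}\label{eq:stab}
 \int\chi_+(v_X-\varphi)\,d\rho\le2\eta
 \quad\Longrightarrow\quad v_X\le\varphi+\eps/2\ \text{ on }\T^d .
\end{equation}
Otherwise there is a sequence of counterexamples with $k\to\infty$ and with
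integrals tending to zero. By (T3), a subsequence of $\max(v_X,\varphi-1)$
converges to a bounded psh function $\psi\le0$ with $\psi\le\varphi$
$\rho$-almost everywhere. Since $\rho=\MA(\varphi)$, domination gives
$\psi\le\varphi$ everywhere. Hartogs' lemma with $g=\varphi$ then gives a
contradiction.

Take $1<t_1<t_2<2$ and $k=\lfloor(n/t_2)^{1/d}\rfloor$, so that $n_2\le n$.
Lemmas~\ref{lem:mean} and \ref{lem:conc} give
$\Gamma_0(n)\le\Gamma_0(n_2)\le2\eta$ with overwhelming probability. By
\eqref{eq:stab}, $\log P_{X_n}\le k(\varphi+\eps/2)$. For $t_2$ close to $1$
this implies \eqref{eq:U}, and (a) follows from \eqref{eq:power}.

\textit{Step 2: the lower bound for $\nu=\rho$.} Take a new $\eta>0$, numbers
$0<t_1<t_2<1$, and $k=\lceil(n/t_1)^{1/d}\rceil$, so that $n\le n_1$. We use
the identity $\chi_+(a+1)=1+\chi_+(a)+\chi_-(a)$. By Lemma~\ref{lem:mean},
$\Exp\Gamma_1(n_2)\ge1-o(1)$. By Lemma~\ref{lem:conc}, and by Step 1 at the
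sample size $n_1$, we have with overwhelming probability
\[
 \Gamma_1(n_1)\ge1-2\eta,\qquad
 v_{X_{n_1}}-\varphi\le B(1-t_1^{1/d})+\eta\ \text{ on }\T^d .
\]
The identity then gives
\[
 \int|\chi_-(v_{X_{n_1}}-\varphi)|\,d\rho\le3\eta+B(1-t_1^{1/d}).
\]
For $\eta$ small and $t_1$ close to $1$, Markov's inequality shows that
$\log P_{X_n}\ge\log P_{X_{n_1}}\ge k(\varphi-\eps/2)$ outside a set of
$\rho$-measure at most $\eps$. Since $k/n^{1/d}\to t_1^{-1/d}$, this gives
\eqref{eq:L} for $\nu=\rho$.

\textit{Step 3: a general test distribution.} For small $\theta>0$, the mixture
$\rho'=(1-\theta)\rho+\theta\nu$ is admissible. By (T1),
$\varphi_{\rho'}\ge\varphi_\rho+\theta^{1/d}\varphi_\nu$. Generate a sample
from $\rho'$ by using independent coin tosses to interleave $x_1,x_2,\dots$
with an independent sample from $\nu$. With overwhelming probability its first
$\lceil n/(1-2\theta)\rceil$ points contain $X_n$, and then their power
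function is at most $P_{X_n}$. Apply Step 2 to $\rho'$ with tolerance
$\theta\eps$, and use $\nu\le\rho'/\theta$. For $\theta$ small enough we obtain
\eqref{eq:L}.

\textit{Step 4: part (b).} The estimates \eqref{eq:U} and \eqref{eq:L} are now
proved for every $\gamma$ satisfying \eqref{eq:rate}. The Borel--Cantelli lemma
gives the convergence in $\nu$-measure. Since $\varphi$ is continuous, it also
gives $n^{-1/d}\log\int P_{X_n}^2d\nu\to-\kappa$ almost surely.

Let $k=\lceil n^{1/d}\rceil$. Split the space of functions vanishing on $X_n$
into its intersection with $V_k^\perp$ and the orthogonal complement of that
intersection. The complement has dimension at most $\dim V_k$. Summing squares
over orthonormal bases of the two parts, and using \eqref{eq:tail} for the
first, we get
\[
 \mathcal R_n(\nu)\le\int P_{X_n}^2d\nu
 \le(2Ak+1)^d\,\mathcal R_n(\nu)+e^{-2(B+1)k}.
\]
As $\kappa\le2B$, this proves \eqref{eq:exact}.

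\textit{Step 5: part (c).} Independently of the inputs, draw $f^*$ from the
real centered stationary Gaussian field with spectrum
$\gamma'(\xi)=\gamma(\xi)(1+|\xi|)^{-d-1}$. Then $E_\gamma(f^*)$ has finite
mean. The rate $\gamma'$ satisfies \eqref{eq:rate}, so its worst-case error
$\mathcal R_n'(\nu)$ satisfies \eqref{eq:exact}.

Given the training data, $f^*$ is Gaussian, and the largest eigenvalue of its
covariance on $L^2(\nu)$ is $\mathcal R'_n(\nu)$. The component of
$f^*-\tilde f_n$ along a corresponding unit eigenvector is normal with this
variance. Whatever its mean,
\[
 \Pr\Big\{\int|\tilde f_n-f^*|^2d\nu\le n^{-4}\mathcal R_n'(\nu)\Big\}\le n^{-2}.
\]
By the Borel--Cantelli lemma and Fubini's theorem, almost every draw of $f^*$
satisfies (c).
\end{proof}

It remains to prove consequence (ii). Suppose that $\nu$ is uniform and
$\kappa\ge4\pi r\omega_d^{-1/d}$. Then $\varphi\le\varphi_0$ on $\T^d$, and
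hence in $D$ by (T1). Set
$J_j=\int(-\varphi_0)(dd^c\varphi_0)^j\wedge(dd^c\varphi)^{d-j}$. Integration
by parts is valid for bounded psh functions with zero boundary values and
finite Monge--Amp\`ere mass \cite{Cegrell}. For $j<d$ it gives
\[
 J_j-J_{j+1}=\int(\varphi_0-\varphi)\,
 (dd^c\varphi_0)^{j+1}\wedge(dd^c\varphi)^{d-j-1}\ge0 .
\]
Since $\varphi_0$ is constant on $\T^d$, we have $J_0=J_d$, so every difference
vanishes. The case $j=d-1$ forces $\varphi=\varphi_0$ on $\T^d$, and then in
$D$ by (T1). Thus $\rho$ is uniform.

\medskip
\textit{LFP model on the whole space.}
Ref.~\cite{ZLMX} formulates \eqref{eq:min} on $\R^d$, with
$E_\gamma(h)=\int\gamma^{-1}|\hat h|^2d\xi$. The same law holds there, with the
tube $D=\{|y|<r\}\subset\C^d$.

\begin{theorem}\label{thm:euclid}
Let $\gamma$ be continuous, positive and even on $\R^d$ and satisfy
\eqref{eq:rate}. Let $\rho$ and $\nu$ have bounded densities with compact
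support. Then \eqref{eq:MA} has a unique continuous psh solution that tends to
zero at infinity. With this solution, Theorem~\ref{thm:main}(a) holds for $x$
in any fixed compact set, and Theorem~\ref{thm:main}(b) holds as stated.
\end{theorem}

\begin{proof}
By rescaling, Theorem~\ref{thm:main} holds for any period. For small
$\theta>0$, put $T=1/\theta$ and let $\varphi_\theta$ solve \eqref{eq:MA} on
$\{|y|<r+\theta\}/T\Z^d$. With constants independent of $\theta$,
\begin{equation}\label{eq:barrier}
 0\le-\varphi_\theta(z)\le C\min\{r+\theta-|y|,\ e^{-c|x|_\infty}\}
 \qquad(|x|_\infty\le T/2).
\end{equation}
The first bound follows by comparison with $C(|y|-r-\theta)$. For the second,
take $c=\pi/(8r)$ and, for each coordinate $l$, the positive periodic
pluriharmonic function $\sum_{j\in\Z}\operatorname{Re}\sech(c(z_l+jT))$. It is
bounded below on $\supp\rho$ uniformly in $T$, and it is $O(e^{-c|x_l|})$ for
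$|x_l|\le T/2$. By the first bound and domination, a fixed multiple of it
majorizes $-\varphi_\theta$.

Let $Q_\theta=\{|x|_\infty<T/2,\ |y|<r-\theta\}$. For $\theta'\le\theta$, we
have $\MA(\varphi_{\theta'})=\rho$ in $Q_\theta$, and \eqref{eq:barrier} gives
$|\varphi_{\theta'}|\le C\theta$ on $\partial Q_\theta$. By comparison,
$|\varphi_{\theta'}-\varphi_\theta|\le C\theta$ in $Q_\theta$. So
$\varphi_\theta$ converges locally uniformly to a solution $\varphi_\rho$,
which vanishes on $\partial D$ and at infinity by \eqref{eq:barrier}.
Comparison on the sets $Q_\theta$ also gives uniqueness.

For the lower bounds, use the $T$-periodic model with rate
$e^{-4\pi(r+\theta)|\xi|}$. Its unit ball is uniformly bounded on
$\{|y|\le r+\theta/2\}$. By a contour shift, multiplication by $e^{-z\cdot z}$
maps this ball to functions with Fourier transform
$O(e^{-2\pi(r+\theta/2)|\xi|})$, and hence into a bounded subset of $H$. Zeros
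are preserved. So $P_{X_n}$ on compact sets, and $\mathcal R_n(\nu)$, are at
least constant multiples of their periodic counterparts. Now apply
Theorem~\ref{thm:main} and let $\theta\to0$.

For the upper bound, fix $\theta$ and put
$S(z)_l=(T'/2\pi)\sin(2\pi z_l/T')$. For large $T'$, the map $S$ sends
$\{|y|\le r-\theta/2\}$ into $\{|y|\le r-\theta/4\}$. It also has a holomorphic
inverse near $\overline{Q_\theta}$ that is close to the identity, is real on
real points, and takes values in $\{|y|<r'\}$, where $r'=r-3\theta/4$.

Let $\|u\|\le1$ and $u|_{X_n}=0$. Then $u\circ S$ is $T'$-periodic and bounded
on $\{|y|\le r-\theta/2\}$, uniformly in $u$. So it has bounded norm in the
periodic model with rate $e^{-4\pi r'|\xi|}$. It vanishes at the points
$S^{-1}(x_i)$, which are independent and have a bounded density. Let $\psi$
solve \eqref{eq:MA} for this density in the periodic tube of radius $r'$. By
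\eqref{eq:U}, with overwhelming probability,
\[
 n^{-1/d}\log P_{X_n}\le\psi\circ S^{-1}+\theta
 \quad\text{on }Q_\theta\cap\R^d .
\]
On $Q_\theta$, the function $\psi\circ S^{-1}$ is nonpositive and has
Monge--Amp\`ere measure $\rho$. Comparison gives
$\psi\circ S^{-1}\le\varphi_\rho+C\theta$. Since $\theta$ is arbitrarily small,
the proof is complete.
\end{proof}

\textit{Exponent for a two-layer tanh NN.}
Consider neurons $a\tanh(\mathbf w\cdot x+b)$ with independent initial
parameters. Suppose that $a$ has finite variance and that
$\lambda=|\mathbf w|$ has essential supremum $\lambda_0\in(0,\infty)$. We keep
the multiplier term of the LFP operator in Theorem 1 of Ref.~\cite{LMXZ}. Since
$|\widehat{\tanh}(s)|=\pi/\sinh(\pi^2|s|)$, that term is
\[
 \gamma(\xi)\propto|\xi|^{1-d}\,
 \Exp\!\left[\frac{1+4\pi^2a^2|\xi|^2/\lambda^2}
 {\lambda\sinh^2(\pi^2|\xi|/\lambda)}\right].
\]
We cut off its singularity at $\xi=0$; the choice of cutoff does not affect the
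exponent. At high frequency the values of $\lambda$ near $\lambda_0$ dominate,
so \eqref{eq:rate} holds with $r=\pi/(2\lambda_0)$. For uniform periodic data,
\[
 \mathcal R_n=\exp\!\Big[-\Big(\frac{2\pi^2}{\lambda_0}+o(1)\Big)
 \Big(\frac n{\omega_d}\Big)^{1/d}\Big].
\]
On the real line, \eqref{eq:MA} is linear, and Theorem~\ref{thm:euclid} gives
$\varphi_\rho(x)=\int\log|\tanh(\lambda_0(x-x')/2)|\,d\rho(x')$. This agrees
with the classical Blaschke product for a strip. For $d\ge2$ the equation is
nonlinear, and the contributions of different parts of the data no longer add.

\medskip
\textit{Discussion.}
For exponential rates, the bound \eqref{eq:old} of order $n^{-1/2}$ can be
replaced by the pointwise bound \eqref{eq:new}, whose exponent is optimal. The
activation enters the exponent only through the width $r$ of the tube. The data
enter only through \eqref{eq:MA}, so the accuracy at one input depends on the
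whole distribution and not just on the nearby density.

The result has three limits. It concerns noiseless labels and exponential
rates, and it adds nothing for the power laws of ReLU networks. Unlike
\eqref{eq:old}, it needs a hypothesis on the data. Some hypothesis is
unavoidable, since an isolated atom of mass $1/n$ is missed with probability
about $1/e$ and then contributes an error of order $1/n$. Finally, the
constants $c$ and $n_0$ come from compactness arguments and are not explicit.
The size of the $o(1)$ term in \eqref{eq:exact}, and the exponent for targets
of infinite energy, remain open.

\end{document}
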